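\documentclass{article}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\fit}{\hat\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\gsupp}{gsupp}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title{Beyond Conditioning: Sparse Models at the Price of Their Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
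We show that, for every design matrix, the cost of solving a sparse least squares problem to high accuracy is controlled by one number $s$: the size of its support when the response is perturbed.
For any convex separable penalty, $O(s+\log(1/\eps))$ matrix-vector products suffice, and for the Lasso so do working sets of $O(s^2)$ features.
Under Gaussian noise, the Lasso is solved in time $\tO(\min\{np,D\nnz(X)\}+D^{5/2})$, where $D$ is its squared prediction error in units of the noise variance.
A Lasso that predicts well can thus be computed in time nearly linear in $np$, with no restricted eigenvalue, incoherence or non-degeneracy condition.
\end{abstract}

\section{Introduction}

The Lasso \citep{tib}, the elastic net and the SVM are routinely fitted with millions of samples and features.
The solvers that make this possible rely on one principle: once the data has been read, the remaining cost should depend on the size of the solution.
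Working set methods \citep{blitz,celer} apply it by solving a sequence of small subproblems.
With \texttt{skglm}, \citet{skglm} extended them to general separable penalties, and measured the size of a solution by its \emph{generalized support}.

The guarantees fall short of this principle.
In \citet[Prop.~5]{skglm} the working set may grow to all $p$ features, and the fast rate of their Proposition~13 is local and depends on the conditioning.
Global linear rates are known under restricted eigenvalue conditions \citep{anw,xz}, which fail when features are strongly correlated.
For an arbitrary design, the best high-accuracy bounds come from interior point methods, for instance $\tO(np+n^{5/2})$ \citep{vdb}.
These gain nothing from a sparse solution.

The obstacle is that the support of the solution says little about nearby points.
A sparse minimizer may be surrounded by a high-dimensional, ill-conditioned set of almost optimal vectors, through which an algorithm has to find its way.

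We show that this cannot happen if the support stays small when the response is perturbed, and that the noise of a regression model supplies the perturbation.
Our contributions are as follows.
\begin{itemize}
\item We define the \emph{stable support size} $s$, and prove for every design that:
\begin{enumerate}
\item[(a)] it bounds the Gaussian width of the sublevel sets of the objective, with a converse for the Lasso (Theorem~\ref{thm:geo});
\item[(b)] a problem with any convex separable penalty reduces to $O(\log(1/\eps))$ problems with about $s$ samples (Theorem~\ref{thm:sketch});
\item[(c)] the Lasso is solved with working sets of $O(s^2)$ features, in $O(s\log p)$ rounds per digit (Theorem~\ref{thm:ws}).
\end{enumerate}
\item Under Gaussian noise, we bound the stable support size of the Lasso by its prediction error (Theorem~\ref{thm:noise}).
This gives our main result: the sample size $n$ in the term $n^{5/2}$ above can be replaced by the prediction error $D$ (Theorem~\ref{thm:main}).
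\end{itemize}

\section{Framework and proposed algorithms}

\subsection{Problem setting}

For $X\in\R^{n\times p}$ without zero rows or columns and $y\in\R^n$, we minimize
\begin{equation}\label{pb}
\Phi_y(\beta)=\tfrac12\|y-X\beta\|^2+g(\beta),\qquad g(\beta)=\sum_{j=1}^p g_j(\beta_j).
\end{equation}

\begin{assumption}\label{ass:g}
Each $g_j:\R\to\R\cup\{+\infty\}$ is proper, closed and convex, and $\Phi_y$ has a minimizer for every $y$.
\end{assumption}

This is assumed throughout.
The Lasso is the case $g_j=\lambda|\cdot|$ with $\lambda>0$.
All minimizers $\hat\beta$ have the same fit $\fit(y)=X\hat\beta$.
We write
\[
\Gamma_y(\beta)=\Phi_y(\beta)-\min\Phi_y,\qquad
K_\eps(y)=\{X\beta-\fit(y):\Gamma_y(\beta)\le\eps\}.
\]
By strong convexity of the datafit, $K_\eps(y)$ lies in the ball of radius $\sqrt{2\eps}$.
The Gaussian width of a set $K$ is $w(K)=\E\sup_{h\in K}\ip{\xi}{h}$, where $\xi\sim\mathcal N(0,I_n)$.

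\begin{definition}[Generalized support, \citealp{skglm}]
Let $\gsupp(\beta)$ be the set of $j$ for which $\partial g_j(\beta_j)$ has exactly one element.
Let $k(y)$ be the least value of $|\gsupp(\hat\beta)|$ over the minimizers of $\Phi_y$.
\end{definition}

\begin{definition}[Stable support size]
For $\tau>0$ let $\zeta_\tau=\sqrt{U\tau}\,\xi$, with $U$ uniform on $[0,1]$ and independent of $\xi$.
The stable support size of $y$ at scale $\tau$ is $s_y(\tau)=\E\,k(y+\zeta_\tau)$.
\end{definition}

This is a deterministic function of the data.
If $y$ itself carries Gaussian noise of variance $\sigma^2$, then $\E s_y(\tau)$ is just the expected support size, averaged over noise variances in $[\sigma^2,\sigma^2+\tau]$.

\paragraph{Notation.}
The letters $c,C$ denote positive absolute constants, and $\ell=\log(ep)$.
Running times count arithmetic operations.
The symbol $\tO$ hides powers of the logarithms of $n$, $p$, $1/\eps$ and the magnitudes of the input.
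It hides no condition number.
``With high probability'' means with probability at least $1-1/(np)$ over the random choices of the algorithm.

\subsection{Proposed algorithms}

We use the stable support size in two ways:
\begin{itemize}
\item to remove samples, by replacing the Hessian with a random sketch (Algorithm~\ref{alg:sketch});
\item to remove features, by solving subproblems with a perturbed response (Algorithm~\ref{alg:ws}).
\end{itemize}
The first is the iterative Hessian sketch of \citet{pw}, with a test on the objective.
The second adds a perturbation to the reweighting scheme of \citet{clarkson}.

\begin{algo}[Sketched solver]\label{alg:sketch}
The input is $y$, a starting point $\beta$, a sketch $A=SX$ with $S\in\R^{m\times n}$, a tolerance $\eta$ and an integer $N$.
Repeat $N$ times:
\begin{enumerate}
\item Find $b$ that minimizes $-\ip{X^\top(y-X\beta)}{b}+\frac12\|A(b-\beta)\|^2+g(b)$ up to an additive $\eta/8$.
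\item If $\Phi_y(b)<\Phi_y(\beta)$, set $\beta\leftarrow b$.
\end{enumerate}
\end{algo}

Step 1 may be restricted to any box that contains a minimizer of $\Phi_y$.

\begin{algo}[One phase of perturbed working sets, for the Lasso]\label{alg:ws}
The input is $\beta$, a bound $\Delta\ge\Gamma_y(\beta)$, and integers $s,T$.
Set $\tau=\Delta/(150s)$ and give each feature the weight $\omega_j=1$.
Repeat $T$ times:
\begin{enumerate}
\item Let $W$ consist of $\supp(\beta)$ and $r=Cs^2$ independent draws with probabilities proportional to $\omega$.
\item Draw a fresh $\zeta_\tau$. Let $b$ solve the Lasso on $W$ with response $y+\zeta_\tau$, using linearly independent columns.
\item Let $\mathcal V=\{j:|X_{:j}^\top(y+\zeta_\tau-Xb)|>\lambda\}$. If $\omega(\mathcal V)\le\omega([p])/(20s)$, double the weights in $\mathcal V$.
\end{enumerate}
Among $\beta$ and the vectors $b$ with at most $3010s$ nonzero entries, return one with the smallest $\Phi_y$.
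\end{algo}

Algorithm~\ref{alg:path}, given in Appendix~\ref{app:alg}, runs Algorithm~\ref{alg:sketch} along a regularization path.
It doubles $m$ until the duality gap certifies the result.

\subsection{Analysis for arbitrary designs}

All our results rest on the following theorem.
The proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Support size is a dimension]\label{thm:geo}
Let $X$ and $y$ be arbitrary.
\begin{enumerate}
\item[(i)] For all $\eps,\tau>0$, we have $w(K_\eps(y))\le\frac12\sqrt\tau\,s_y(\tau)+\eps/\sqrt\tau$.
In particular, $s_y(2\eps/s)\le s$ implies $w(K_\eps(y))^2\le2s\eps$.
\item[(ii)] For the Lasso, if $w(K_\eps(y))^2\le2s\eps$ for all $\eps$, then $s_y(\tau)\le8s+16$ for all $\tau$.
\item[(iii)] For the Lasso and $W\subset[p]$, let $\Gamma^W$ be the least value of $\Gamma_y$ on vectors supported in $W$.
The problem restricted to $W$ has stable support size $s^W_y(\tau)\le s_y(\tau)+2\Gamma^W/\tau$.
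\end{enumerate}
\end{theorem}

A ball of radius $\sqrt{2\eps}$ in dimension $s$ has squared width about $2s\eps$.
So (i) says that the sublevel sets are essentially no wider than those of a least squares problem in $s$ variables.
Part (iii) says that all nearly optimal subproblems inherit the sparsity of the full problem.

\begin{assumption}[Stability]\label{ass:s}
The starting point satisfies $\Gamma_y(\beta)\le\Delta$.
The integer $s\ge1$ satisfies $s_y(\tau)\le s$ for all $\tau\le8\Delta/s$.
\end{assumption}

\begin{theorem}[Removing samples]\label{thm:sketch}
Under Assumption~\ref{ass:s}, let $\eps<\Delta$, $\eta=\eps$ and $N=\lceil\log_4(\Delta/\eps)\rceil$.
\begin{enumerate}
\item[(i)] With a Gaussian sketch of $m=O(s+\log(N/\delta))$ rows, Algorithm~\ref{alg:sketch} reaches $\Gamma_y\le\eps$ with probability at least $1-\delta$.
It uses $O(s+N+\log(1/\delta))$ products of a vector by $X$ or $X^\top$, and no other access to $X$.
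\item[(ii)] Suppose each $g_j$ is piecewise linear with $O(1)$ pieces, and a box containing a minimizer is given.
With a Hadamard sketch, the same accuracy is reached with high probability in time
$\tO(\min\{np,s\nnz(X)\}+s^{5/2})$.
\end{enumerate}
\end{theorem}

The linear dependence on $s$ in (i) is optimal.
Solving a linear system in $s$ unknowns to inverse polynomial accuracy already takes $\Omega(s)$ products \citep{bhsw}.

\begin{theorem}[Removing features]\label{thm:ws}
Consider the Lasso under Assumption~\ref{ass:s}, with a starting point that has $O(s)$ nonzero entries.
Run $N=\lceil\log_2(\Delta/\eps)\rceil$ phases of Algorithm~\ref{alg:ws} with $T=\lceil C(s\ell+\log(N/\delta))\rceil$, halving $\Delta$ after each phase.
Every working set has $O(s^2)$ features, and the output satisfies $\Gamma_y\le\eps$ with probability at least $1-\delta$.
\end{theorem}

In a regression model, stability need not be assumed.

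\begin{assumption}[Noise]\label{ass:noise}
The response is $y=\mu+\sigma z$ with $z\sim\mathcal N(0,I_n)$.
The design $X$, the mean $\mu\in\R^n$ and $\sigma,\lambda>0$ are fixed and otherwise arbitrary.
\end{assumption}

\begin{theorem}[Prediction error bounds the support]\label{thm:noise}
Consider the Lasso under Assumption~\ref{ass:noise}, and let $u\ge1$.
With probability at least $1-e^{-u}$, for all $0<\tau\le c\sigma^2/\ell$,
\[
s_y(\tau)\le C\Big(\frac{\|\fit(y)-\mu\|^2}{\sigma^2}\log(ep)+u+\log\log\frac{\sigma^2}{\tau}\Big).
\]
\end{theorem}

\begin{theorem}[Main result]\label{thm:main}
Consider the Lasso under Assumption~\ref{ass:noise}, and let $0<\eps\le\sigma^2$ and $u\ge1$.
Algorithm~\ref{alg:path} takes only $X,y,\lambda,\eps$ as input, and its output always satisfies $\Gamma_y\le\eps$.
For all $z$ outside an event of probability $e^{-u}$, it stops with high probability in time
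\[
\tO\big(\min\{np,\,D\nnz(X)\}+D^{5/2}\big),\qquad D=u+\frac{\|\fit(y)-\mu\|^2}{\sigma^2}.
\]
The hidden factors are polylogarithmic in $n$, $p$ and $\Lambda=(1+\|X\|_F\|y\|/\lambda)\,\|y\|^2/\eps$.
\end{theorem}

The accuracy and the signal-to-noise ratio enter only through logarithms.
The design may have nearly collinear columns, and the solution need not be unique.

\paragraph{Related work.}
The link between the divergence of the fit and the support size is the subject of the literature on degrees of freedom \citep{stein,zht,tt,dossal,vaiter}.
For polyhedral cones, \citet{almt} showed that the expected dimension of the face reached by a Gaussian projection is within one of the squared Gaussian width.
Theorem~\ref{thm:geo} is a counterpart for penalized problems that holds at each scale.
The change of variables behind Theorem~\ref{thm:noise} is in the spirit of the conic Steiner formula of \citet{mt}.
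Localized widths are a standard tool for bounding risk \citep{chatterjee}.
Our contribution is to bound them by the support size at every scale, and to deduce running times.

\subsection{Comparison with existing work}

\begin{table}[ht]
\centering\small
\caption{Guarantees for the Lasso. Here $\kappa$ is a restricted condition number and $k$ the sparsity.}
\label{tab}
\begin{tabular}{lll}
\toprule
Method & Condition on $X$ & Cost\\
\midrule
Accelerated gradient \citep{fista} & none & $O(\nnz(X)\|X\|\|\hat\beta\|/\sqrt\eps)$\\
Homotopy \citep{xz} & restricted eigenvalues & $\tO(\kappa\nnz(X))$\\
Hessian sketch \citep{pw} & restricted eigenvalues & $\tO(\kappa k)$ sketched samples\\
Interior point \citep{vdb} & none & $\tO(np+n^{5/2})$\\
Interior point \citep{cls} & none & $\tO((n+p)^{2.38})$\\
Theorem~\ref{thm:main} (noisy response) & none & $\tO(\min\{np,D\nnz(X)\}+D^{5/2})$\\
\bottomrule
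\end{tabular}
\end{table}

Table~\ref{tab} lists the main bounds.
The closest work is that of \citet{pw}.
Their sketch size is the squared width of a whole tangent cone, which they bound using restricted eigenvalues.
We use only the sublevel sets, and bound their width by counting features.

\citet{mai} sketch the Lasso without eigenvalue conditions, but their number of rows is polynomial in $1/\eps$.
The nearly linear time algorithm of \citet{kllst} needs a hidden restricted isometry.
\citet{anw} and \citet{rbd} showed that one condition number can control both statistical error and optimization speed.
In Theorem~\ref{thm:main} the statistical error controls the speed directly.

Finally, Clarkson's analysis needs the sampled subproblems to have sparse solutions.
In general the only available bound on their support is $n$, which gives working sets of size $O(n^2)$.
Theorem~\ref{thm:geo}(iii) lets us replace $n$ by $s$.

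\section{Applications}

\subsection{Convex problems}

\paragraph{Lasso.}
The classical slow rate bounds the prediction error for every normalized design.

\begin{corollary}\label{cor:slow}
Under Assumption~\ref{ass:noise}, let $\mu=X\beta^*$, $\|X_{:j}\|\le\sqrt n$ for all $j$, $p\ge n$ and $\lambda=2\sigma\sqrt{n\log(2p)}$.
If $\|\beta^*\|_1\le\sigma n^{3/10}$, then with probability $1-O(1/p)$ the Lasso is solved to any accuracy $\eps\le\sigma^2$ in time $\tO(np)$.
\end{corollary}

\begin{proof}
With probability at least $1-1/p$ we have $\sigma\|X^\top z\|_\infty\le\lambda$.
The optimality condition then gives
\[
\|X(\hat\beta-\beta^*)\|^2\le\sigma\ip{X^\top z}{\hat\beta-\beta^*}+\lambda\|\beta^*\|_1-\lambda\|\hat\beta\|_1\le2\lambda\|\beta^*\|_1.
\]
With $u=\ell$ we get $D=\tO(n^{4/5})$, so $D^{5/2}=\tO(n^2)$.
\end{proof}

For $p\asymp n$, the best general bound in Table~\ref{tab} is $n^{2.38}$.
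The corollary gives $\tO(n^2)$, which up to logarithms is the time needed to read a dense $X$.

\paragraph{Elastic net and SVM.}
Theorem~\ref{thm:sketch}(i) applies to the elastic net.
Both parts apply to the dual of the SVM, where $y=0$, the columns of $X$ are the signed examples, and $g_j(x)=-x$ on a bounded interval.
In that case $s$ counts the examples whose multiplier lies strictly inside the interval.
Examples that violate the margin are not counted, however many there are.

\paragraph{Role of the noise.}
A small prediction error alone does not make the problem easy.
Fix $z$, a unit vector $v\perp z$, and any points $a_j\perp v,z$ of norm at most $1$.
Let $X_{:j}=v+a_j$ and $\mu=2\lambda v$.
If $a$ is the point of least norm in the convex hull of the $a_j$, the optimality conditions give $\fit(y)=\lambda(v+a)/(1+\|a\|^2)$.
The prediction error is $O(\lambda^2)$.
Yet this Lasso encodes an arbitrary minimum norm point problem, to which linear programming reduces \citep{dhr}.
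Assumption~\ref{ass:noise} excludes the example only because here $X$ depends on $z$.

\subsection{Non-convex problems}

MCP and SCAD estimators are often computed through a sequence of weighted Lassos, with weights taken from the previous iterate \citep{zl,cwb}.
These weights depend on the noise, but the exponential tail in Theorem~\ref{thm:main} allows a union bound.

Consider the weight vectors with entries in $\{\lambda/q,2\lambda/q,\dots,\lambda\}$, of which at most $k$ differ from $\lambda$.
There are at most $(1+pq)^k$ of them, and each defines a Lasso with rescaled columns.
Take $u=k\log(1+pq)+\ell$.
With probability at least $1-1/p$, Theorem~\ref{thm:main} then holds for all of them at once.
So a reweighting step from a $k$-sparse iterate, with weights rounded to this grid, obeys the same time bound.
Its parameter $D$ is $O(k\log(pq)+\ell)$ plus its own normalized prediction error.

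\paragraph{Conclusion.}
For convex separable penalties, the cost of high accuracy is controlled by the stable support size, whatever the design.
For the Lasso with Gaussian noise, it is controlled by the prediction error.
The results have limits.
The datafit is quadratic, and for a worst-case response $s_y(\tau)$ can be much larger than $k(y)$.
For non-convex penalties we bound the cost of each reweighting step, but not the number of steps.
The constants are not optimized and we report no experiments.
Extending Theorem~\ref{thm:main} to logistic regression, and removing the factor $D$ in front of $\nnz(X)$, are left open.

\appendix

\section{Algorithms}\label{app:alg}

A \emph{Gaussian sketch} has independent $\mathcal N(0,1/m)$ entries.
A \emph{Hadamard sketch} pads $n$ to a power of two, multiplies the coordinates by random signs, and applies the orthogonal Hadamard matrix.
It then keeps $m$ uniformly drawn coordinates, scaled by $\sqrt{n/m}$.
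For a Hadamard sketch, computing $SX$ costs $\tO(np)$ by the fast transform, or $\tO(m\nnz(X))$ directly.
When $m\ge n$ we take $S=I_n$.

\begin{algo}[Certified Lasso solver]\label{alg:path}
If $\eps\ge\|y\|^2$ or $\lambda\ge\|X^\top y\|_\infty$, return $0$.
Otherwise set $\eta=\|y\|^2/(32\Lambda^2)$ and $N=1+\lceil\log_4(32\Lambda^2)\rceil$.
Let $t_0$ be the largest power of two with $t_0\|X^\top y\|_\infty\le\lambda$.
For $m=1,2,4,\dots$:
\begin{enumerate}
\item Draw a Hadamard sketch with $m$ rows, compute $SX$, and set $\beta=0$.
\item For $t=2t_0,4t_0,\dots,1$, replace $\beta$ by the output of Algorithm~\ref{alg:sketch} with response $ty$, starting point $2\beta$ and box $\|b\|_\infty\le\|y\|^2/\lambda$.
\item Let $\rho=y-X\beta$ and $\nu=\rho/\max\{1,\|X^\top\rho\|_\infty/\lambda\}$.
If $\Phi_y(\beta)-\ip{\nu}{y}+\frac12\|\nu\|^2\le\eps$, return $\beta$.
\end{enumerate}
\end{algo}

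Scaling the response by $t$ is equivalent to replacing $\lambda$ by $\lambda/t$, so step 2 follows the usual path.

We use two published results.

\begin{fact}[\citealp{gordon}; \citealp{ors}]\label{fact:embed}
Let $K$ lie in the centered ball of radius $r$, with $w(K)^2\le dr^2$ and $d\ge1$.
With probability at least $1-\delta$,
$\sup_{h\in K}\big|\|Sh\|^2-\|h\|^2\big|\le r^2/64$.
This holds for a Gaussian sketch with $m\ge C(d+\log(2/\delta))$, and for a Hadamard sketch with $m\ge Cd\log^4(2n)\log^2(2/\delta)$.
\end{fact}

\begin{fact}[\citealp{vdb}]\label{fact:lp}
Consider a feasible linear program with $P$ variables in $[0,1]$, with $d$ equality constraints, and with coefficients bounded by $M$.
In time $\tO((Pd+d^{5/2})\log(M/\gamma))$, one can find with high probability a point of $[0,1]^P$ that violates each equality by at most $\gamma$ and whose cost exceeds the optimum by at most $\gamma$.
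\end{fact}

\begin{lemma}[Inner solver]\label{lem:inner}
In the setting of Theorem~\ref{thm:sketch}(ii), step 1 of Algorithm~\ref{alg:sketch} takes time $\tO(\nnz(X)+pm+m^{5/2})$.
\end{lemma}

\begin{proof}
We linearize the squares as in \citet{btn}, using the expansion of \citet{yar}.
Let $M$ bound the entries of $A(b-\beta)$ on the box, and write such an entry as $M(2x_0-1)$ with $x_0\in[0,1]$.
With $\psi(x)=\min\{2x,2-2x\}$ and $\psi^i$ its $i$-th iterate,
\[
(2x_0-1)^2=1-4\sum_{i\ge1}4^{-i}\psi^i(x_0).
\]
Truncate the sum at $L$ terms, which changes it by at most $4^{-L}$.
Replace $\psi^i(x_0)$ by a variable $x_i\in[0,1]$, subject to the two linear constraints $x_i\le\psi(x_{i-1})$.

This relaxation is exact and stable.
Indeed $F_i(x)=\sum_{j=i}^L4^{-j}\psi^{j-i}(x)$ has slopes in $[0,2\cdot4^{-i}]$, and $F_i(x)=4^{-i}x+F_{i+1}(\psi(x))$.
If $x_i\le\psi(x_{i-1})+\gamma$ for all $i$, backward induction therefore gives
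\[
\sum_{i=1}^L4^{-i}x_i\le\sum_{i=1}^L4^{-i}\psi^i(x_0)+\gamma.
\]
The choice $x_i=\psi^i(x_0)$ attains this bound for $\gamma=0$.

Use one bounded variable for each piece of each $g_j$, add slack variables, and rescale all variables to $[0,1]$.
The resulting program has $O(p+mL)$ variables and $O(mL)$ equalities.
Apply Fact~\ref{fact:lp} with $\gamma$ and $4^{-L}$ polynomially small in $m$, $M$ and $1/\eta$.
Repeating the call and keeping the best $b$ makes the failure probability small enough for all union bounds below.
\end{proof}

\section{Proofs and propositions}\label{app:proofs}

\subsection{The value function}

Let $V(y)=\max_\beta\{\ip{y}{X\beta}-\frac12\|X\beta\|^2-g(\beta)\}$.
As the conjugate of a $1$-strongly convex function of $X\beta$, it is convex with $1$-Lipschitz gradient $\nabla V=\fit$.
In particular $0\preceq\nabla\fit\preceq I$ almost everywhere.

Let $B_y(\zeta)=V(y+\zeta)-V(y)-\ip{\zeta}{\fit(y)}$. By the definition of $V$,
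\begin{equation}\label{eq:breg}
B_y(\zeta)=\max_\beta\big\{\ip{\zeta}{X\beta-\fit(y)}-\Gamma_y(\beta)\big\},
\end{equation}
and the maximum is attained at the minimizers of $\Phi_{y+\zeta}$.
Smoothness and convexity of $V$ give
\begin{equation}\label{eq:sandwich}
\tfrac12\|\fit(y+\zeta)-\fit(y)\|^2\le B_y(\zeta)\le G_y(\zeta):=\ip{\zeta}{\fit(y+\zeta)-\fit(y)}.
\end{equation}
The left inequality shows that $\sqrt{2B_y}$ is $1$-Lipschitz.
Since $B_y\ge0$, \eqref{eq:breg} also gives
\begin{equation}\label{eq:pert}
\Gamma_y(b)\le G_y(\zeta)\quad\text{for every minimizer $b$ of $\Phi_{y+\zeta}$.}
\end{equation}

\begin{lemma}\label{lem:div}
For almost every $y$, $\dv\fit(y)\le k(y)$.
For the Lasso and almost every $y$, equality holds, and every minimizer with linearly independent active columns has $k(y)$ nonzero entries.
\end{lemma}

\begin{proof}
Each $g_j$ has countably many points with more than one subgradient.
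So there is a fixed countable family of affine subspaces such that every $\fit(y)$ lies in a member of dimension at most $k(y)$.
A Lipschitz function has zero gradient almost everywhere on each level set.
Hence, for each member $L$, the range of $\nabla\fit$ is parallel to $L$ almost everywhere on $\fit^{-1}(L)$.
Thus $\dv\fit\le\operatorname{rank}\nabla\fit\le k$ almost everywhere.

The statement for the Lasso is known \citep{tt,dossal}, and we recall the argument.
The residual $y-\fit(y)$ is the projection of $y$ onto the polyhedron $\{\theta:\|X^\top\theta\|_\infty\le\lambda\}$.
Almost every $y$ is interior to $F+N_F$ for some face $F$ with normal cone $N_F$.
There $\nabla\fit$ is the projector onto the span of $N_F$.
The minimizers are the representations of $\fit(y)$ as nonnegative combinations of the signed columns whose constraints are tight on $F$, and these columns generate $N_F$.
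By Carath\'eodory's theorem, some representation uses independent columns.
Any such representation has at most $\dim N_F=\dv\fit(y)\le k(y)$ terms.
\end{proof}

Gaussian integration by parts gives $\E G_y(\sqrt v\,\xi)=v\,\E\dv\fit(y+\sqrt v\,\xi)$.
It follows that $\frac{d}{dv}\E V(y+\sqrt v\,\xi)=\frac12\E\dv\fit(y+\sqrt v\,\xi)$.
Integrating both identities over $v\in[0,\tau]$ and using Lemma~\ref{lem:div},
\begin{align}
\E B_y(\sqrt\tau\,\xi)=\E V(y+\sqrt\tau\,\xi)-V(y)&\le\tfrac12\tau s_y(\tau),\quad\text{with equality for the Lasso,}\label{eq:heat}\\
\E G_y(\zeta_\tau)&\le\tau s_y(\tau).\label{eq:G}
\end{align}

\subsection{Support size is a dimension (Theorem~\ref{thm:geo})}

Let $M_\eps=\sup_{h\in K_\eps(y)}\ip{\xi}{h}$.
By \eqref{eq:breg}, $B_y(\sqrt\tau\,\xi)=\sup_{\eps\ge0}(\sqrt\tau M_\eps-\eps)$.

\emph{(i)} Fix $\eps$, take expectations and apply \eqref{eq:heat}.

\emph{(ii)} Let $x>0$ and $\eps_0=2\tau(\sqrt s+x)^2$.
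The variable $M_{\eps_0}$ is $\sqrt{2\eps_0}$-Lipschitz in $\xi$, with mean at most $\sqrt{2s\eps_0}$.
By Gaussian concentration, with probability at least $1-e^{-x^2/2}$,
\[
M_{\eps_0}\le\sqrt{2\eps_0}\,(\sqrt s+x)=\eps_0/\sqrt\tau.
\]
The map $\eps\mapsto M_\eps$ is concave and nondecreasing, with $M_0=0$.
On this event, $\sqrt\tau M_\eps\le\max\{\eps,\eps_0\}$ for all $\eps$, so $B_y(\sqrt\tau\,\xi)\le\eps_0\le4\tau(s+x^2)$.
Integrating the tail gives $\E B_y(\sqrt\tau\,\xi)\le4\tau(s+2)$.
The equality in \eqref{eq:heat} yields the claim.

\emph{(iii)} The value function $V^W$ of the restricted problem satisfies $V^W\le V$ everywhere, and $V^W(y)=V(y)-\Gamma^W$.
By the equality in \eqref{eq:heat} for both problems,
\[
\tfrac12\tau s^W_y(\tau)\le\E V(y+\sqrt\tau\,\xi)-V(y)+\Gamma^W=\tfrac12\tau s_y(\tau)+\Gamma^W.\tag*{$\square$}
\]

\subsection{Removing samples (Theorem~\ref{thm:sketch})}

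Say that $S$ is \emph{accurate at level $a$} for $y$ if $\big|\|Sh\|^2-\|h\|^2\big|\le a/8$ for all $h\in K_a(y)-K_a(y)$.
This set has squared radius at most $8a$ and width $2w(K_a(y))$.
So if $w(K_a(y))^2\le2da$, then Fact~\ref{fact:embed} with the same $d$ gives accuracy at level $a$.

\begin{lemma}\label{lem:contract}
Suppose $S$ is accurate at a level $a\ge\eta$, and $\Gamma_y(\beta)\le a$.
After one iteration of Algorithm~\ref{alg:sketch}, $\Gamma_y(\beta)\le a/4$.
\end{lemma}

\begin{proof}
Up to a constant, step 1 minimizes the convex function
\[
\Psi(b)=\Phi_y(b)+\tfrac12\big(\|SX(b-\beta)\|^2-\|X(b-\beta)\|^2\big).
\]
By accuracy, $|\Psi-\Phi_y|\le a/16$ on $\{\Gamma_y\le a\}$.
Let $\hat\beta$ be a minimizer of $\Phi_y$, in the box if one is used.
The point $b$ satisfies $\Psi(b)\le\Psi(\hat\beta)+a/8$, and by convexity so does the whole segment $[\hat\beta,b]$.
On this segment, $\Gamma_y\le a$ therefore implies $\Gamma_y\le a/4$.
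Since $\Gamma_y$ is continuous on the segment and vanishes at $\hat\beta$, it stays at most $a/4$ all the way to $b$.
\end{proof}

Consider the levels $a=4\eps,\dots,4^N\eps$, all at most $4\Delta$.
Assumption~\ref{ass:s} and Theorem~\ref{thm:geo}(i) give $w(K_a(y))^2\le2sa$ for each of them.
By a union bound, $S$ is accurate at all these levels.
Then $N$ applications of Lemma~\ref{lem:contract} give $\Gamma_y\le\eps$.

Forming $SX$ takes $m$ products by $X^\top$, and each iteration takes $O(1)$ more products.
This proves (i).
For (ii), take $m=\min\{n,\tO(s)\}$ and apply Lemma~\ref{lem:inner}, noting that $pm\le\min\{np,m\nnz(X)\}$.\hfill$\square$

\subsection{Removing features (Theorem~\ref{thm:ws})}

We show that one phase returns a point with $\Gamma_y\le\Delta/2$, with probability at least $1-e^{-cT}$.
A union bound over the phases then proves the theorem.

A sparsest minimizer of $\Phi_{y+\zeta_\tau}$ has expected support size at most $s$.
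By \eqref{eq:pert} and \eqref{eq:G}, its expected value of $\Gamma_y$ is at most $\tau s$.
By Markov's inequality, there is a fixed set $J$ with $|J|\le3s$ and $\Gamma^J\le3\tau s$.
For every $W\supset\supp(\beta)$, Theorem~\ref{thm:geo}(iii) gives
\[
s_y^W(\tau)\le301s,\qquad s_y^{W\cup J}(\tau)\le7s.
\]
Conditionally on the previous rounds, each of the following events has probability at least $9/10$.
\begin{enumerate}
\item \emph{$b$ has at most $3010s$ nonzero entries.}
This follows from Lemma~\ref{lem:div} and Markov's inequality.
\item \emph{The function $G_y$ of the problem on $W\cup J$ is at most $70\tau s$ at $\zeta_\tau$.}
This follows from \eqref{eq:G}, since $G_y\ge0$.
\item \emph{$\omega(\mathcal V)\le\omega([p])/(20s)$.}
We argue as in \citet{gw}.
Draw one more feature.
It lies in $\mathcal V$ only if deleting that draw changes the optimal value of the enlarged subproblem.
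The draws with this property are distinct features that belong to the support of every minimizer.
So their expected number is at most $301s$.
By symmetry among the $r+1$ draws, $\E\,\omega(\mathcal V)/\omega([p])\le301s/(r+1)\le1/(200s)$.
Markov's inequality concludes.
\end{enumerate}
Call a round good if all three events occur.
With probability at least $1-e^{-cT}$, at least $T/2$ rounds are good.

If $\mathcal V\cap J=\emptyset$ in a good round, then $b$ also solves the perturbed problem on $W\cup J$.
Applying \eqref{eq:pert} to that problem gives $\Gamma_y(b)\le\Gamma^J+70\tau s\le\Delta/2$, as required.

Otherwise every good round doubles a weight in $J$.
Each round multiplies the total weight by at most $1+1/(20s)$.
Hence $2^{T/(6s)}\le pe^{T/(20s)}$, which is false for $T>16s\log p$.\hfill$\square$

\subsection{Prediction error bounds the support (Theorem~\ref{thm:noise})}

By scaling, take $\sigma=1$. Write $e(y')=\fit(y')-\mu$.
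Here and in the next proof, a failure probability $O(e^{-u})$ suffices, since $u$ can be increased by a constant.

For $J\subset[p]$, let $\Pi_J$ project onto the span of $\mu$ and the columns in $J$.
Then $\|\Pi_Jz\|\le\sqrt{|J|+1}+\sqrt{2x}$ with probability at least $1-e^{-x}$.
Take $x=|J|\ell+u+1$ and a union bound over $J$.
With probability at least $1-e^{-u}$,
\begin{equation}\label{eq:union}
\ip{z}{e(y')}\le C\|e(y')\|\sqrt{\ell k(y')+u}\qquad\text{for all }y'\in\R^n.
\end{equation}

Fix $\tau$ and let $\bar e(y)=\E_\zeta\,e(y+\zeta_\tau)$.
This is the gradient of a convex function.
It is $C^1$, being the convolution of a Lipschitz map with a density.
Its Jacobian lies between $0$ and $I$, and has trace $s_y(\tau)$ by Lemma~\ref{lem:div}.
So the map $z\mapsto z+\bar e(\mu+z)$ is injective.
Its Jacobian determinant is at least $2^{s_y(\tau)}$, because $1+x\ge2^x$ on $[0,1]$.
Changing variables in the integral of the Gaussian density gives
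\[
\E_z\Big[2^{s_y(\tau)}\exp\big(-\ip{z}{\bar e(y)}-\tfrac12\|\bar e(y)\|^2\big)\Big]\le1.
\]
Write $s=s_y(\tau)$. By Markov's inequality, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:cov}
s\log2\le\ip{z}{\bar e(y)}+\tfrac12\|\bar e(y)\|^2+u.
\end{equation}

Let $a^2=\E_\zeta\|e(y+\zeta_\tau)\|^2$, so that $\|\bar e(y)\|\le a$.
By \eqref{eq:sandwich} and \eqref{eq:G}, $a^2\le2\|e(y)\|^2+4\tau s$.
Average \eqref{eq:union} over $y'=y+\zeta_\tau$ and apply the Cauchy--Schwarz inequality:
\[
\ip{z}{\bar e(y)}\le Ca\sqrt{\ell(s+u)}\le\tfrac14(s+u)+C^2\ell a^2.
\]
Substituting into \eqref{eq:cov} gives $s\le C(\ell\|e(y)\|^2+\ell\tau s+u)$.
For $\tau\le c/\ell$ the middle term is absorbed, so $s\le C(\ell\|e(y)\|^2+u)$.

Apply this at the scales $\tau_i=2^{-i}c/\ell$, $i\ge0$, with $u+2\log(i+2)$ in place of $u$.
Since $\tau s_y(\tau)$ is nondecreasing, $s_y(\tau)\le2s_y(\tau_i)$ for $\tau\in[\tau_{i+1},\tau_i]$.
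This covers all scales.\hfill$\square$

\subsection{Main result (Theorem~\ref{thm:main})}

Theorem~\ref{thm:noise} controls the scales below the noise level.
We control the larger scales by comparing each problem on the path with the noiseless one.

Take $\sigma=1$, and assume the algorithm does not return $0$ at once, so that $\Lambda\ge1$.
Let $\beta_0$ minimize $\Phi_\mu$, and set
\[
\theta=\mu-X\beta_0,\qquad d=\E\,k(y),\qquad Z=\max\{B_\mu(z),B_\mu(-z)\}.
\]

\paragraph{Step 1: events on the noise.}
Integration by parts and Lemma~\ref{lem:div} give $d=\E\ip{z}{e(y)}=\E G_\mu(z)$.
The least $u\ge1$ for which \eqref{eq:union} holds has bounded mean.
By the Cauchy--Schwarz inequality, $d^2\le C(\ell d+1)\,\E\|e(y)\|^2$, and so $d\le C(\ell\,\E\|e(y)\|^2+1)$.
By \eqref{eq:sandwich},
\[
\E B_\mu(z)\le d,\qquad
\|\theta\|^2\le2\,\E\|e(y)\|^2+2\,\E\|\fit(y)-\fit(\mu)\|^2\le2\,\E\|e(y)\|^2+4d.
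\]
Both $\|e(y)\|$ and $\sqrt{2B_\mu(\pm z)}$ are $1$-Lipschitz in $z$.
So with probability $1-O(e^{-u})$, we have $\E\|e(y)\|^2\le C(\|e(y)\|^2+u)$ and $Z\le C(d+u)$.
Set $H=C\ell(D+\log\Lambda)$ with $C$ large enough. On this event,
\begin{equation}\label{eq:H}
d\le H,\qquad Z+2\|\theta\|^2\le H.
\end{equation}
With probability $1-O(e^{-u})$, we also have $\|y\|\ge e^{-u}$ and the conclusion of Theorem~\ref{thm:noise}.
Fix a $z$ for which all of these hold.

\paragraph{Step 2: warm starts.}
The function $q(\beta)=\lambda\|\beta\|_1-\ip{\theta}{X\beta}$ is sublinear.
By optimality of $\beta_0$, it is nonnegative and vanishes at $\beta_0$.
For $t\in(0,1]$ write $h=X(\beta-t\beta_0)$ and $Q_t(\beta)=\frac12\|h\|^2+q(\beta)$.
Expanding the square,
\[
\Phi_{ty}(\beta)-\Phi_{ty}(t\beta_0)=Q_t(\beta)+\ip{(1-t)\theta-tz}{h}.
\]
The same expansion with $t=1$ and $z=0$ shows that $Q_1=\Gamma_\mu$.
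Sublinearity of $q$ gives
\begin{equation}\label{eq:shift}
\Gamma_\mu(\beta+(1-t)\beta_0)\le Q_t(\beta),\qquad Q_{2t}(2\beta)\le4Q_t(\beta).
\end{equation}
The first inequality says that $h\in K_{Q_t(\beta)}(\mu)$.
So \eqref{eq:breg} gives $|\ip{z}{h}|\le Q_t(\beta)+Z$.
Also $|\ip{\theta}{h}|\le\frac14Q_t(\beta)+2\|\theta\|^2$.
With \eqref{eq:H}, we obtain
\begin{align*}
\tfrac14Q_t-H&\le\Phi_{ty}-\Phi_{ty}(t\beta_0)\le2Q_t+H\qquad\text{for }t\le\tfrac12,\\
-H&\le\Phi_y-\Phi_y(\beta_0)\le2Q_1+H.
\end{align*}
Hence $\Gamma_{ty}\le2Q_t+2H$ for every $t$ on the path, and $Q_t\le4\Gamma_{ty}+4H$ for $t\le\frac12$.
Combined with \eqref{eq:shift}, this gives, for every $t\le\frac12$ on the path,
\begin{equation}\label{eq:warm}
\Gamma_{2ty}(2\beta)\le32\,\Gamma_{ty}(\beta)+34H.
\end{equation}

\paragraph{Step 3: widths.}
Let $t\le\frac12$ and $a\in\{4H,16H,64H,256H\}$.
By Step 2, a translate of $K_a(ty)$ is contained in $K_{4a+4H}(\mu)$.
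So \eqref{eq:breg} gives
\[
w(K_a(ty))\le\E B_\mu(\xi)+4a+4H\le CH,\qquad\text{hence}\qquad w(K_a(ty))^2\le CHa.
\]
Now let $t=1$ and $a\in[\eta,264H]$. Take $\tau=ca/(264H\ell)$, which is at most $c/\ell$.
Since $\eta\ge e^{-2u}/(32\Lambda^2)$, we have $\log(1/\tau)\le CH$.
Theorem~\ref{thm:noise} then gives $s_y(\tau)\le CH$, and Theorem~\ref{thm:geo}(i) gives
\[
w(K_a(y))^2\le CH\ell a.
\]

\paragraph{Step 4: convergence.}
The sketch is independent of $z$, and the path has $O(\log2\Lambda)$ stages.
By Step 3 and Fact~\ref{fact:embed}, there is $m_0=\tO(D)$ with the following property.
With high probability, the first sketch with $m\ge\min\{n,m_0\}$ is accurate at the four levels of each stage $t\le\frac12$, and at all levels $4^i\eta\le264H$, $1\le i\le N$, of the stage $t=1$.

At $t_0$ the vector $0$ is optimal.
Suppose a stage ends with $\Gamma_{ty}\le H$.
By \eqref{eq:warm}, the next one starts with suboptimality at most $66H$.
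If it is not the last stage, then Lemma~\ref{lem:contract} brings this back to at most $H$, because $N\ge4$ and $\eta\le\eps\le1\le H$.

The objective test and the inequality $\Phi_{2ty}(2\beta)\le4\Phi_{ty}(\beta)$ keep $\Phi_{ty}(\beta)\le\frac12\|ty\|^2$ throughout.
So the last stage starts with suboptimality at most $\min\{66H,\frac12\|y\|^2\}$.
By Lemma~\ref{lem:contract} and the choice of $N$, it ends with $\Gamma_y(\beta)\le\eta$.

\paragraph{Step 5: certificate and cost.}
The vector $\nu$ is dual feasible, so by weak duality any returned point has $\Gamma_y\le\eps$.
It remains to check that the test is passed when $\Gamma_y(\beta)\le\eta$.
In that case $\rho$ is within $\sqrt{2\eta}$ of the dual solution $y-\fit(y)$, and $\|\rho\|\le\|y\|$.
So $\nu$ is within $\sqrt{2\eta}\,(1+\|X\|_F\|y\|/\lambda)$ of the dual solution.
The dual objective $\ip{\nu}{y}-\frac12\|\nu\|^2$ is $2\|y\|$-Lipschitz on the ball of radius $\|y\|$.
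The duality gap is therefore at most $\eta+\eps/2\le\eps$, and the algorithm stops.

Each value of $m$ costs one sketch and $O(N\log2\Lambda)$ calls to the solver of Lemma~\ref{lem:inner}.
After rescaling to $\|X\|_F=\|y\|=1$, all magnitudes in these calls are polynomial in $np\Lambda$.
Summing over the powers of two $m\le2\min\{n,m_0\}$ gives the time $\tO(\min\{np,D\nnz(X)\}+D^{5/2})$.\hfill$\square$

\end{document}
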